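\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sP}{\mathsf{P}}

\title{Honest Confidence Sets for Nonparametric Markov Trees:\\
Sharp Rates and the Limits of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence statement about a dependence tree learned from continuous data has to assume some smoothness. Ideally it should become sharper when the density is smoother than was assumed. We determine how far this is possible for Markov trees on $[0,1]^d$ whose edge densities are bounded above and away from zero. Consider confidence sets that cover the tree whenever the edge densities lie in a given H\"older ball of smoothness $t$. We find, up to constants, the smallest mutual information at which such a set can certify edges of Besov smoothness $s\ge t$ from $N$ samples, for $\log d$ up to a small power of $N$. For fixed $d$ it is
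\[
N^{-\frac{2s}{2s+1}}+N^{-\frac{2s(12t+1)}{4s(4t+1)+8t+1}}+N^{-\frac{8t}{4t+1}}.
\]
Thus the rate available when $s$ is known is attainable for every $s$ if and only if $t\ge1/4$, a threshold that does not depend on $d$. A polynomial-time procedure has finite-sample coverage and attains the rate without knowing $s$, up to a power of $\log\log N$. For fixed $d$, the same threshold governs testing the fit of a tree against general smooth alternatives. In contrast, sets that must also cover the Chow-Liu tree of densities that are not Markov trees cannot adapt for any $t$.
\end{abstract}

\section{Introduction}

Mutual information (MI) is the standard tool for finding tree structure in multivariate data. The Chow-Liu (CL) algorithm \cite{chow} obtains the best tree approximation of a density as the maximum spanning tree of the pairwise MI. With estimated MI it returns a tree whether or not the data support one, and it does not say which of the edges are reliable. This paper determines the optimal rate at which the edges of a nonparametric Markov tree can be certified, when the edge densities are smooth and bounded above and below.

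The problem of attaching confidence to such a tree was raised by Moon, Noshad, Yasaei Sekeh and Hero \cite{moon}. They estimate the divergence between a density and its tree approximation at the parametric rate, given more than $d/2$ derivatives, and they use a central limit theorem to test the fit of the tree and the presence of edges. That theorem is centered at the mean of the estimator, and the linear term of the divergence vanishes under the null hypothesis. It therefore does not by itself guarantee the level of these tests. Moreover, nonzero MI does not imply an edge, since nonadjacent variables are usually dependent too.

Most other work concerns point estimation. Consistency and risk bounds for nonparametric trees are given in \cite{liu,gyorfi}, and sample complexities for discrete and Gaussian trees in \cite{bgpv,wang}. Gao, Wang and Aragam \cite{gao} relate optimal exact recovery to optimal conditional independence testing, assuming a minimum signal strength. Sets of plausible trees have been built from intervals for the edge weights, for discrete data \cite{zaffalon} and, with asymptotic coverage, for additive noise models \cite{jakobsen}.

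Some smoothness must be assumed, because conditional independence is otherwise untestable \cite{shah}. Since the true smoothness $s$ is unknown, it is prudent to require coverage under a small value $t$. In classical problems this is costly. Honest pointwise intervals cannot adapt to $s>t$ \cite{low}, and honest $L_2$ balls adapt only up to $s=2t$ \cite{rvdv}. We show that tree structure behaves differently. Assuming one quarter of a derivative costs nothing in rate at any $s$. For $t<1/4$ there are three regimes, and we give matching upper and lower bounds in each, including the dependence on $d$.

Two of the three exponents are known from other problems. The first is that of independence testing \cite{ingster,berrett}. The third corresponds to the squared error of estimating an expected conditional covariance, where the value $1/4$ also appears \cite{robins08,robins09}. To our knowledge the middle exponent is new. It arises because a rough intermediate variable can imitate a direct dependence of small nuclear norm, and the imitation is hard to expose if the singular vectors cannot be estimated.

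We borrow several ideas. Recovering a tree by conditioning on one variable at a time is the approach of \cite{wang,gao}. Pairs of very close observations are used for variance estimation in \cite{robins08,shen}, and the lower bound in \cite{shen} also conditions on clusters of design points. The closest testing result is that of Kim, Neykov, Balakrishnan and Wasserman \cite{kim}, who build on \cite{neykov} and use fine bins for validity and coarse bins for power. Thresholding singular values is standard in matrix estimation \cite{klt}, and second moments are used to rule out estimation of spiked matrices in \cite{banks}. Our upper bound adds a spectral splitting of the test function, with a separate bandwidth for each part. Our lower bound compares two mixtures of growing rank, both of which are far from the uniform law.

\section{Confidence Sets for Dependence Trees}

We observe $N$ i.i.d.\ copies of $(X^{(1)},\dots,X^{(d)})$, $d\ge3$, with density $p$ on $[0,1]^d$. Let $p_i$ and $p_{ij}$ be the marginal densities and let $I_e$ be the Shannon MI of the pair $e=ij$. The approximation of $p$ on a spanning tree $T$ is
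\[
p_T=\prod_{i=1}^d p_i\prod_{ij\in T}\frac{p_{ij}}{p_ip_j}.
\]
If $p=p_T$, the identity of \cite{chow} gives, for every spanning tree $T'$,
\begin{equation}\label{eq:cl}
D(p\|p_{T'})=\sum_{e\in T}I_e-\sum_{e\in T'}I_e\le\sum_{e\in T\setminus T'}I_e,
\end{equation}
where $D$ is the Kullback-Leibler divergence.

Fix $b>1$, $H,L>0$ and $\alpha\in(0,1/4]$. Let $\cP_T(t)$ consist of the densities $p=p_T$ such that, for each $e\in T$, 1) $1/b\le p_e\le b$ and 2) $p_e$ lies in the H\"older ball $\Sigma(t,H)$. For $s\ge t$, let $\cP_T(t,s)$ be the subclass in which also 3) each $p_e$ lies in the Besov ball $\cB(s,L)$. These balls are defined in Appendix~\ref{app:ass}. A procedure may use $t$, $b$ and $H$.

\begin{definition}
A random set $\cC$ of spanning trees is \emph{$t$-honest} if $\Pr_p(T\in\cC)\ge1-\alpha$ for all $T$ and all $p\in\cP_T(t)$. It has \emph{resolution $r$ at smoothness $s$} if, for all $T$ and all $p\in\cP_T(t,s)$, with probability at least $1-\alpha$ every tree in $\cC$ contains every $e\in T$ with $I_e\ge r$. The infimum of the resolutions of $t$-honest sets is denoted by $r^*(s,t)$.
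\end{definition}

By (\ref{eq:cl}), resolution $r$ implies that, with probability at least $1-\alpha$, every $T'\in\cC$ satisfies $D(p\|p_{T'})\le(d-1)r$.

\section{Edge Certification}

A pair $ij$ is absent from $T$ exactly when some third vertex $k$ separates $i$ from $j$. We certify $ij$ by refuting conditional independence given each $k$. To do so, we 1) define a statistic whose null bias is controlled by the operator norm of a test function, 2) learn a test function from part of the data, and 3) split it into two parts that receive different bandwidths. If $t>1$, the procedures below are run with $(1,2H)$ in place of $(t,H)$.

We begin with the statistic. For a function $A(x,y,z)$ and two observations $(X,Y,Z)$ and $(X',Y',Z')$, put
\[
\Xi_A=A(X,Y,Z)+A(X',Y',Z)-A(X,Y',Z)-A(X',Y,Z).
\]
Take a sample whose size is Poisson with mean $n$, and divide $[0,1]$ into $m\ge n$ equal intervals. For each interval $J$, let $U_J$ be the sum of $\Xi_A$ over ordered pairs of distinct observations with $Z,Z'\in J$. Given $B,u\ge1$, define
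\begin{align}
S_m(A)&=\frac m{n^2}\sum_J\max\{-\tau,\min\{\tau,U_J\}\},\qquad \tau=\frac{11B^3n\|A\|_2}{\sqrt{mu}},\label{eq:S}\\
\Lambda_m(A)&=44B^3\frac{\sqrt{mu}}n\|A\|_2+B^4m^{-2t}\|A\|_{\op}.\label{eq:Lam}
\end{align}
Here $\|A\|_{\op}$ is the $L_2$ operator norm of the kernel $A(\cdot,\cdot,z)$, integrated over $z$, so $\|A\|_{\op}\le\|A\|_2$. The first term of (\ref{eq:Lam}) bounds the fluctuation of $S_m(A)$. The second bounds its bias when $X$ and $Y$ are independent given $Z$.

The test functions come from an ensemble $\cG$ of triples $(K,\ell,\lambda)$. Unless stated otherwise, $K$ and $1/\lambda$ range over the powers of two in $[2,N]$ and $\ell$ over the integers in $[1,\log_2N]$. Let $\phi(x)\in\mathbb R^{K\ell}$ list the orthonormal Legendre polynomials of degree less than $\ell$ on each of $K$ equal intervals. Set
\[
n=\lfloor N/5\rfloor,\qquad B=2b^5(1+H),\qquad u=\log(10d^3|\cG|/\alpha).
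\]
\begin{enumerate}
\item From $n$ observations, form a histogram $\hat p_i$ of each variable with $\lceil\sqrt n\rceil$ bins, and clip it to $[1/b,b]$.
\item For each pair $ij$, write $X=X^{(i)}$ and $Y=X^{(j)}$. For each triple in $\cG$, use $2n$ further observations to form the matrix
\[
\hat\Delta=\frac1n\sum_{a=1}^n\phi(X_a)\bigl(\phi(Y_a)-\phi(Y_{a+n})\bigr)^{\top},
\]
which we identify with the kernel $\phi(x)^\top\hat\Delta\phi(y)$. Write $\hat\Delta=\hat\Delta_1+\hat\Delta_2$ by splitting each singular value $\varsigma$ into $(\varsigma-\lambda)_+$ and $\min\{\varsigma,\lambda\}$. Put $w(x,y)=1/(\hat p_i(x)\hat p_j(y))$, $A_1=w\hat\Delta_1$ and $A_2=w\hat\Delta_2$. These functions do not depend on $z$.
\item Take a Poisson($n$) number of the remaining observations. If this number exceeds $2n$, refute nothing. Otherwise, for each $k\ne i,j$ put $Z=X^{(k)}$ and
\[
m_1=\Bigl\lceil\max\bigl\{n,(n^2/u)^{\frac1{4t+1}}\bigr\}\Bigr\rceil,\qquad
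m_2=\Bigl\lceil\max\bigl\{n,(n^2/(Ku))^{\frac1{4t+1}}\bigr\}\Bigr\rceil.
\]
Refute $k$ for the pair $ij$ if $S_{m_1}(A_1)>\Lambda_{m_1}(A_1)$ or $S_{m_2}(A_2)>\Lambda_{m_2}(A_2)$ for some triple in $\cG$.
\end{enumerate}
Let $\hat E$ be the set of pairs for which every $k$ is refuted, and let $\hat\cC$ be the set of spanning trees that contain $\hat E$. Computing $\hat E$ takes time polynomial in $N$ and $d$.

\begin{thm}\label{thm:cover}
For every $t>0$, $N\ge5$, $d\ge3$ and every density $p$, with probability at least $1-\alpha$ the set $\hat\cC$ contains all trees $T$ for which $p\in\cP_T(t)$.
\end{thm}

For $p\in\cP_T(t)$, the certified edges thus have familywise error rate, and hence false discovery rate, at most $\alpha$. Because coverage is simultaneous, $\hat\cC$ can also be used to test a tree that was chosen from the same data.

To state the rates, let $\theta=4t/(4t+1)$ and $\rho(s,t,u)=\max\{\rho_1,\rho_2,\rho_3\}$, where
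\begin{equation}\label{eq:rho}
\rho_1=\Bigl(\frac{\sqrt u}N\Bigr)^{\frac{2s}{2s+1}},\qquad
\rho_2=\Bigl(\frac{u^\theta}{N^{1+2\theta}}\Bigr)^{\frac{2s}{4s+1+\theta}},\qquad
\rho_3=\Bigl(\frac u{N^2}\Bigr)^{\theta}.
\end{equation}
In the next two theorems, the positive constants $c,C,\gamma,N_0$ depend only on $\alpha,b,H,L,t$ and on $\bar s$ or $s$.

\begin{thm}\label{thm:adapt}
Let $0<t\le\bar s<\infty$, $N\ge N_0$ and $\log d\le N^\gamma$. Let $p\in\cP_T(t)$ and fix any numbers $s_e\in[t,\bar s]$, $e\in T$. With probability at least $1-\alpha$, the set $\hat E$ contains every $e\in T$ such that $p_e\in\cB(s_e,L)$ and
\[
I_e\ge C\rho(s_e,t,\log d+\log\log N).
\]
\end{thm}

The procedure does not use $\bar s$, $L$ or the $s_e$. Each edge is certified at the rate given by its own smoothness, whatever the degrees of the tree, and even if the other edges have only the assumed smoothness $t$. Our main result is that these rates are the right ones.

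\begin{thm}\label{thm:minimax}
Let $0<t\le s<\infty$, $N\ge N_0$ and $\log d\le N^\gamma$. Then
\[
c\,\rho(s,t,\log d)\le r^*(s,t)\le C\rho(s,t,\log d).
\]
If $t\ge1/4$, then $\rho=\rho_1$ for every $s$. If $t<1/4$ and $d$ is fixed, then
\[
r^*(s,t)\asymp
\begin{cases}
N^{-\frac{2s}{2s+1}},& s\le\dfrac{2t}{1-4t},\\[3mm]
N^{-\frac{2s(12t+1)}{4s(4t+1)+8t+1}},&\dfrac{2t}{1-4t}\le s\le\dfrac{4t(1+8t)}{1-16t^2},\\[3mm]
N^{-\frac{8t}{4t+1}},& s\ge\dfrac{4t(1+8t)}{1-16t^2}.
\end{cases}
\]
\end{thm}

For fixed $d$, it follows that $r^*(s,t)\asymp r^*(s,s)$ for all $s\ge t$ if and only if $t\ge1/4$. The single set $\hat\cC$ is optimal up to constants at every $s$ when $\log N\le d\le\exp(N^\gamma)$. For smaller $d$ it loses at most a power of $\log\log N$. If the Besov ball is replaced by the H\"older ball $\Sigma(s,L)$, the upper bound still holds and the lower bound loses at most a factor $\log N$, in the term $\rho_2$ only.

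The other question in \cite{moon} is whether a tree fits a density that need not be a Markov tree at all. Let $\mathcal F(s)$ be the class of densities $p\in\Sigma(s,L)$ on $[0,1]^d$ with $1/b\le p\le b$. We say that $\cC$ \emph{detects misfit $r$} over $\mathcal F(s)$ if, for every $p\in\mathcal F(s)$, with probability at least $1-\alpha$ it contains no tree with $D(p\|p_T)\ge r$.

\begin{thm}\label{thm:fit}
Fix $d\ge3$. If $t\ge1/4$, there is a set with the coverage property of Theorem~\ref{thm:cover} which, for every $s>0$ and all large $N$, detects misfit
\[
C\bigl(\sqrt{\log\log N}/N\bigr)^{4s/(4s+d)}
\]
over $\mathcal F(s)$. For any $t>0$ and large $N$, no $t$-honest set detects misfit $cN^{-4s/(4s+d)}$. If $t<1/4$, none detects misfit $cN^{-8t/(4t+1)}$. The constants may depend on $d$ as well as on $\alpha,b,H,L,t,s$.
\end{thm}

So the optimal exponent for testing fit is attainable for all $s$ exactly when $t\ge1/4$. The dimension affects the power of the test, but not the smoothness that has to be assumed for its level.

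Our last result explains why $\hat\cC$ is not built from MI estimates. Suppose that we have simultaneous confidence intervals for the pairwise MI, valid whenever the bivariate densities satisfy 1) and 2). The trees that are optimal for some weights in these intervals then form a set that covers the CL tree, whether or not $p$ is a Markov tree. This stronger form of coverage rules out adaptation.

\begin{thm}\label{thm:cl}
Let $0<t\le s<\infty$. Suppose that $\cC$ contains a maximum MI spanning tree with probability at least $1-\alpha$ whenever all bivariate marginals of $p$ satisfy 1) and 2). Then, for large $N$, its resolution at smoothness $s$ is at least $cN^{-2t/(2t+1)}$.
\end{thm}

\section{Examples}

Table~\ref{tab} gives the exponents for fixed $d$. With $t=1/4$, intervals for the MI cannot resolve edges below order $N^{-1/3}$. The set $\hat\cC$ resolves twice differentiable edges at order $N^{-4/5}$, up to the iterated logarithm.

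\begin{table}[h]
\centering
\begin{tabular}{c|ccccc|c}
 & $s=1/4$ & $s=1/2$ & $s=1$ & $s=2$ & $s\to\infty$ & Limit in Theorem~\ref{thm:cl}\\\hline
$t=1/16$ & $7/22$ & $2/5$ & $2/5$ & $2/5$ & $2/5$ & $1/9$\\
$t=1/8$ & $1/3$ & $1/2$ & $5/8$ & $2/3$ & $2/3$ & $1/5$\\
$t=1/4$ & $1/3$ & $1/2$ & $2/3$ & $4/5$ & $1$ & $1/3$
\end{tabular}
\caption{\label{tab}The exponent $\kappa$ in $r^*(s,t)\asymp N^{-\kappa}$. Larger values are better.}
\end{table}

The entry $t=1/8$, $s=1$ shows the middle regime. Both classical exponents equal $2/3$ there, yet the answer is $5/8$. In the hard instance, the dependence between $X$ and $Y$ is a matrix of side about $N^{5/16}$ and rank about $N^{1/16}$. It is strong enough to be detected, but its singular values are below the noise level of $\hat\Delta$. No procedure can then tell whether the dependence is direct or passes through a third variable $Z$.

\section{Conclusion}

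We found the minimax resolution of honest confidence sets for smooth Markov trees with edge densities bounded above and below, and gave an adaptive procedure with finite-sample coverage. Adaptation to every smoothness is possible exactly when at least one quarter of a derivative is assumed, both for certifying edges and, in fixed dimension, for testing fit. The constants in (\ref{eq:Lam}) are conservative, and we have not studied numerical performance. For $t<1/4$ we have only lower bounds for testing fit against general alternatives.

\appendix

\section{Assumptions}\label{app:ass}

Norms and inner products of functions refer to Lebesgue measure on a unit cube. The constants $c,C$ may change from line to line.

\begin{definition}
Let $k=\lceil s\rceil-1$. The H\"older ball $\Sigma(s,L)$ consists of the functions whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose partial derivatives $g$ of order $k$ satisfy $|g(v)-g(v')|\le L\|v-v'\|^{s-k}$.

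Let $\ell=\lfloor s\rfloor+1$. The Besov ball $\cB(s,L)$ consists of the functions whose $\ell$th difference with step $h$ has $L_2$ norm at most $L\|h\|^s$ for every vector $h$. The norm is taken over the points where the difference is defined.
\end{definition}

Thus $\cB(s,L)$ is a ball for the seminorm of $B^s_{2,\infty}$, and $\Sigma(s,L)\subset\cB(s,CL)$. The assumptions on an edge density are
\begin{itemize}
\item $(\mathcal A.1)$: $1/b\le p_e\le b$ on $[0,1]^2$.
\item $(\mathcal A.2)$: $p_e\in\Sigma(t,H)$.
\item $(\mathcal A.3)$: $p_e\in\cB(s,L)$. This is never needed for coverage.
\end{itemize}
We use three standard facts.
\begin{itemize}
\item $(\mathcal F.1)$: Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ in each variable, on the grid of mesh $1/K$. Then $\|f-\Pi f\|_2\le CLK^{-s}$ for $f\in\cB(s,L)$. This follows from Whitney's theorem; see \cite{devore}.
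\item $(\mathcal F.2)$: Let $K\ge1$. If the weak derivatives of $f$ of each order $0\le j\le\lfloor s\rfloor+1$ have $L_2$ norm at most $aK^j$, then $f\in\cB(s,CaK^s)$. If these bounds hold in supremum norm, then $f\in\Sigma(s,CaK^s)$. To see this, treat increments shorter and longer than $1/K$ separately.
\item $(\mathcal F.3)$: If $\int f=0$ and $|f|\le1/2$, then $\|f\|_2^2/3\le\int(1+f)\log(1+f)\le\|f\|_2^2$, by Taylor's theorem.
\end{itemize}

We also record some identities for the rates. For $1\le u\le N$ put
\[
K_*=\rho_2^{-1/(2s)},\qquad m_*=\bigl(N^2/(K_*u)\bigr)^{1/(4t+1)},\qquad R_*=N\rho_2/K_*.
\]
The definition of $\rho_2$ says that $\rho_2^2=(K_*/N)(K_*u/N^2)^\theta$. Therefore
\begin{equation}\label{eq:ident}
m_*^{-4t}=\frac{K_*um_*}{N^2}=K_*^\theta\rho_3=R_*\rho_2=\frac{R_*^2K_*}N,
\end{equation}
and
\begin{equation}\label{eq:equiv}
\rho_2\ge\rho_1\iff R_*\ge\sqrt u\iff m_*\ge N.
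\end{equation}
If $t\ge1/4$, then $m_*<N$ and $\rho_3\le\sqrt u/N\le\rho_1$, so $\rho=\rho_1$. In particular, replacing $t>1$ by $1$ does not change $\rho$. It also preserves $(\mathcal A.2)$, with $2H$ in place of $H$. We may therefore assume $t\le1$ when proving coverage and upper bounds. The three cases in Theorem~\ref{thm:minimax} follow by comparing the exponents of $N$ in (\ref{eq:rho}).

\section{Proof of Coverage Results}

The next lemma allows $Y$ to be a vector in a unit cube. Let $\tilde S_m(A)=mn^{-2}\sum_JU_J$ be the statistic (\ref{eq:S}) without truncation. It is linear in $A$, and its mean is
\begin{equation}\label{eq:mu}
\mu_m(A)=m\sum_J\iint_{J\times J}\E[\Xi_A\mid Z=z,Z'=z']\,p(z)p(z')\,dz\,dz'.
\end{equation}

\begin{lem}\label{lem:stat}
Suppose that $p(z)\le B$, $p(x,y|z)\le B$ and $m\ge n$. Then $\tilde S_m(A)$ has variance at most $121B^6\|A\|_2^2\,m/n^2$, and with probability at least $1-2e^{-u}$,
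\begin{equation}\label{eq:dev}
|S_m(A)-\mu_m(A)|\le44B^3\|A\|_2\sqrt{mu}/n.
\end{equation}
Suppose also that $X$ and $Y$ are independent given $Z$, and that $|p(x|z)-p(x|z')|$ and $|p(y|z)-p(y|z')|$ are at most $B|z-z'|^t$. Then $|\mu_m(A)|\le B^4m^{-2t}\|A\|_{\op}$.
\end{lem}

\begin{proof}
The $U_J$ are independent because the sample size is Poisson. Let $P_J=\Pr(Z\in J)\le B/m$. The number $\nu$ of observations in $J$ is Poisson with mean $a=nP_J\le B$, so
\[
\E[\nu^2(\nu-1)^2]=a^4+4a^3+2a^2\le7B^2n^2P_J^2.
\]
Given $(Z,Z')$, each of the pairs $(X,Y)$, $(X',Y')$, $(X,Y')$, $(X',Y)$ has density at most $B^2$. For two independent observations conditioned to fall in $J$, this gives $\E\,\Xi_A^2\le16B^3\|A1_{z\in J}\|_2^2/P_J$. By the Cauchy-Schwarz inequality,
\[
\sum_J\E U_J^2\le\sum_J112B^5n^2P_J\|A1_{z\in J}\|_2^2\le V:=121B^6\|A\|_2^2\,n^2/m.
\]
This proves the variance bound. Since $\tau=\sqrt{V/u}$, truncation changes the mean of the sum by at most $V/\tau=\sqrt{Vu}$. By Bernstein's inequality, the truncated sum is within $\sqrt{2Vu}+4\tau u/3$ of its mean with probability at least $1-2e^{-u}$. The total is at most $4\sqrt{Vu}$, which gives (\ref{eq:dev}).

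Under conditional independence,
\[
\E[\Xi_A\mid z,z']=\iint A(x,y,z)\bigl(p(x|z)-p(x|z')\bigr)\bigl(p(y|z)-p(y|z')\bigr)\,dx\,dy.
\]
For $z,z'\in J$ this is at most $B^2m^{-2t}\|A(\cdot,\cdot,z)\|_{\op}$ in absolute value. Substituting in (\ref{eq:mu}) completes the proof.
\end{proof}

We check the bounds in the lemma for $p\in\cP_T(t)$ and distinct vertices $i,j,k$. Each univariate marginal takes values in $[1/b,b]$ and belongs to $\Sigma(t,H)$. Hence each conditional density along an edge takes values in $[b^{-2},b^2]$ and is $t$-H\"older in the conditioning variable with constant $2b^3H$.

Root $T$ at $k$. Given any set of its nondescendants, a variable other than the root has a density that is a mixture of edge conditionals. Therefore
\begin{equation}\label{eq:cond}
b^{-2}\le p(x|z)\le b^2,\qquad p(x,y|z)\le b^4.
\end{equation}
If $i$ is not adjacent to $k$, then $p(x|z)=\int p(x|v)p(v|z)\,dv$, where $v$ is the value at the first vertex on the path from $k$ to $i$. So in all cases $p(x|z)$ is $t$-H\"older in $z$ with constant $2b^5H$, and likewise $p(y|z)$. Thus $B=2b^5(1+H)$ suffices.

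To prove Theorem~\ref{thm:cover}, condition on the observations used in Steps 1 and 2. We may ignore the cap in Step 3 by imagining an unlimited sample, since the cap only removes refutations. Suppose that $k$ separates $i$ from $j$ in some $T$ with $p\in\cP_T(t)$. By Lemma~\ref{lem:stat}, $k$ is refuted for $ij$ with probability at most $4|\cG|e^{-u}$. There are at most $d^3/2$ choices of $ij$ and $k$, so with probability at least $1-\alpha$ no such refutation occurs. On that event $\hat E\subset T$ for every such $T$. \qed

\section{Proof of Resolution Results}

We prove Theorem~\ref{thm:adapt} and the upper bound in Theorem~\ref{thm:minimax}. To obtain the exact rate, we need a bound on the noise in $\hat\Delta$ with no logarithmic factor.

\begin{lem}\label{lem:spec}
Let $(X_a,Y_a)$, $a\le n$, be i.i.d.\ with density at most $b^2$. Suppose that $1\le u\le K$ and $K(u+\log n)^2\le n$. Then with probability at least $1-e^{-u}$,
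\[
\Bigl\|\sum_{a=1}^n\bigl(\phi(X_a)\phi(Y_a)^\top-\E\,\phi(X_a)\phi(Y_a)^\top\bigr)\Bigr\|_{\op}\le C\sqrt{nK},
\]
where $C$ depends only on $b$ and $\ell$.
\end{lem}

\begin{proof}
By symmetrization, the expected norm is at most $C\,\E\|\sum_ag_a\phi(X_a)\phi(Y_a)^\top\|_{\op}$, where the $g_a$ are independent standard Gaussians. Split this matrix into $\ell^2$ blocks of size $K\times K$, one for each pair of polynomial degrees. Given the data, a block has independent centered Gaussian entries with variances $v_{kl}\le CK^2\nu_{kl}$, where $\nu_{kl}$ counts the observations in grid cell $(k,l)$. By \cite[Theorem 3.1]{bvh}, such a matrix has expected norm at most
\[
C\Bigl(\max_k\sum_lv_{kl}+\max_l\sum_kv_{kl}+\log K\cdot\max_{k,l}v_{kl}\Bigr)^{1/2}.
\]
The expected maximum of the row and column counts is at most $C(n/K+\log n)$, and that of the cell counts is at most $C(n/K^2+\log n)$. Since $K\log^2n\le n$, the expected norm is at most $C\sqrt{nK}$.

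The norm is the supremum, over unit vectors $v$ and $v'$, of centered sums of $(v^\top\phi(X_a))(v'^\top\phi(Y_a))$. These variables have variance at most $b^2$ and are bounded by $\ell^2K$. By Talagrand's inequality \cite{bousquet}, with probability at least $1-e^{-u}$ the supremum is at most twice its mean plus $C(\sqrt{nu}+Ku)$. The last quantity is at most $C\sqrt{nK}$.
\end{proof}

Fix an edge $e=ij\in T$ with $p_e\in\cB(s,L)$, $s\in[t,\bar s]$, and write $\rho=\rho(s,t,u)$. Take $\ell=\lfloor s\rfloor+1$ and a power of two $K\in[\rho^{-1/(2s)},2\rho^{-1/(2s)})$. If $u\le\sqrt N$, then $N^{-2s/(2s+1)}\le\rho\le N^{-c}$, so $N^{c}\le K\le2N^{1/(2t+1)}$. The conditions of Lemma~\ref{lem:spec} therefore hold for small $\gamma$ and large $N$. Define
\[
\Delta=p_{ij}-p_ip_j,\qquad \sigma=\|\Delta\|_2,\qquad G=\frac{\Delta}{p_ip_j},\qquad W=\hat\Delta-\Pi\Delta.
\]
Bounding the divergence by the $\chi^2$ divergence gives $I_e\le b^2\sigma^2$. The marginals of $\Pi p_{ij}$ are the projections of $p_i$ and $p_j$, and their product is $\Pi(p_ip_j)$. Hence $(\mathcal F.1)$ gives $\|\Delta-\Pi\Delta\|_2\le CK^{-s}\le C\sqrt\rho$.

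\emph{The thresholds.} We have $\E\hat\Delta=\Pi\Delta$. Apply Lemma~\ref{lem:spec} to each of the two terms of $\hat\Delta$. It shows that $\cG$ contains a triple $(K,\ell,\lambda)$ with $\lambda\le C\sqrt{K/n}$ for which $\|W\|_{\op}\le\lambda$ with probability at least $1-2e^{-u}$. On that event, Weyl's inequality bounds each singular value of $\hat\Delta_1$ by the corresponding singular value of $\Pi\Delta$. Multiplication by the product function $w$ increases either norm by a factor of at most $b^2$. Hence
\[
\|A_1\|_{\op}\le\|A_1\|_2\le C\sigma,\qquad \|A_2\|_{\op}\le C\lambda,\qquad\|A_2\|_2\le C\lambda\sqrt K.
\]
The choices of $m_1$ and $m_2$ now give
\begin{align}
\Lambda_{m_1}(A_1)&\le C\sigma\Bigl(\frac un+\Bigl(\frac u{n^2}\Bigr)^\theta\Bigr)^{1/2}\le C\sigma\sqrt\rho,\label{eq:L1}\\
\Lambda_{m_2}(A_2)&\le C\sqrt{\frac Kn}\Bigl(\frac{Ku}n+\Bigl(\frac{Ku}{n^2}\Bigr)^\theta\Bigr)^{1/2}\le C(\rho_1+\rho_2).\label{eq:L2}
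\end{align}
Here we used $K\le2K_*$ and $u/n\le K\sqrt u/n\le C\rho_1$, which holds because $u\le K\le2\rho_1^{-1/(2s)}$.

\emph{The signal.} Fix $k\ne i,j$. Suppose that $k$ lies on the side of $i$ when $e$ is removed; the other case is the same with $x$ and $y$ exchanged. Given $(X,Z)$, the variable $Y$ then has density $p_j(y)(1+G(X,y))$. For $A=A(x,y)$, integrating out $Y$ and $Y'$ in (\ref{eq:mu}) gives
\begin{equation}\label{eq:form}
\mu_m(A)=\iiint\bigl(A(x,y)-A(x',y)\bigr)\bigl(G(x,y)-G(x',y)\bigr)p_j(y)\kappa_m(x,x')\,dx\,dx'\,dy,
\end{equation}
where
\[
\kappa_m(x,x')=m\sum_J\iint_{J\times J}p(x,z)p(x',z')\,dz\,dz'.
\]
This kernel is symmetric, and by (\ref{eq:cond}) it takes values in $[b^{-6},b^6]$. By H\"older continuity in $z$, it is within $Cm^{-t}$ of $\int p(x,z)p(x',z)\,dz$. Thus $\mu_m(A)=\langle A,\Gamma_m\rangle$ with
\[
\Gamma_m(x,y)=2p_j(y)\int\bigl(G(x,y)-G(x',y)\bigr)\kappa_m(x,x')\,dx',
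\]
and
\[
\|\Gamma_m\|_2\le C\sigma,\qquad\|\Gamma_m\|_\infty\le C,\qquad\|\Gamma_{m_1}-\Gamma_{m_2}\|_2\le Cn^{-t}\sigma.
\]
For $A=G$ the integrand in (\ref{eq:form}) is nonnegative. Since $\kappa_m(x,x')\ge c\,p_i(x)p_i(x')$ and $\int G(x,y)p_i(x)\,dx=0$, we obtain
\[
\langle G,\Gamma_m\rangle\ge2c\iint G^2p_ip_j\ge c_1\sigma^2
\]
for a constant $c_1>0$. Writing $\Gamma=\Gamma_{m_2}$, we decompose
\begin{align*}
\mu_{m_1}(A_1)+\mu_{m_2}(A_2)={}&\langle G,\Gamma\rangle+\langle(wp_ip_j-1)G,\Gamma\rangle+\langle A_1,\Gamma_{m_1}-\Gamma\rangle\\
&+\langle w(\Pi\Delta-\Delta),\Gamma\rangle+\langle W,w\Gamma\rangle.
\end{align*}

For any fixed $\eta>0$ and large $n$, Bernstein's inequality and H\"older continuity give $\max_i\|\hat p_i-p_i\|_\infty\le\eta$, except with probability $2dne^{-c\sqrt n}$. So for small $\eta$ and large $n$, the second and third terms together are at most $c_1\sigma^2/2$ in absolute value. The fourth is at most $C\sigma\sqrt\rho$.

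Given the histograms, the fifth term is the centered average of the i.i.d.\ variables $F(X_a,Y_a)-F(X_a,Y_{a+n})$, where $F=\Pi(w\Gamma)$. We have $\|F\|_2\le C\sigma$. Also $\|F\|_\infty\le C$, because $\Pi$ acts on each cell separately and has bounded degree. By Bernstein's inequality, the fifth term is at most $C(\sigma\sqrt{u/n}+u/n)$ in absolute value, except with probability $2e^{-u}$. Altogether,
\begin{equation}\label{eq:signal}
\mu_{m_1}(A_1)+\mu_{m_2}(A_2)\ge c_1\sigma^2/2-C\sigma\sqrt\rho-C\rho.
\end{equation}

\emph{Conclusion.} Suppose that the cap in Step 3 is not exceeded, that (\ref{eq:dev}) holds for both statistics, and that $k$ is not refuted. Then the left side of (\ref{eq:signal}) is at most $2\Lambda_{m_1}(A_1)+2\Lambda_{m_2}(A_2)$. By (\ref{eq:L1}) and (\ref{eq:L2}), $\sigma^2\le C(\sigma\sqrt\rho+\rho)$, and so $I_e\le C\rho$.

Summed over $e$ and $k$, the exceptional events have probability at most
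\[
8d^2e^{-u}+2dne^{-c\sqrt n}+e^{-n/3}\le\alpha
\]
for large $N$, where the last term accounts for the cap. The constants are uniform over $s\in[t,\bar s]$, since $\ell$ takes finitely many values. As $u\asymp\log d+\log\log N$, this proves Theorem~\ref{thm:adapt}.

For the upper bound in Theorem~\ref{thm:minimax}, take $u=\log(10d^3/\alpha)\asymp\log d$ and let $\cG$ consist of the single triple chosen above. The proofs of coverage and resolution are unchanged. \qed

\section{Proof of Lower Bound Results}\label{app:low}

We prove the lower bound in Theorem~\ref{thm:minimax}, and then Theorem~\ref{thm:cl}. Put $u=\log d$ and $M=\lfloor d/3\rfloor$, so that $u\le\log(5M)$.

Arrange the variables in $M$ independent blocks $(X,Y,Z)$, and make any remaining variables independent and uniform. In every block $Z$ will be uniform. We join the blocks and the remaining variables through the $Z$ vertices, so the joining edges have constant density. Within a block the tree is either $X-Z-Y$ or $Z-X-Y$. The factor $u$ comes from hiding one block among the others.

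\begin{lem}\label{lem:hide}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $\bar P$ be the law of $M$ independent coordinates, of which one, chosen uniformly at random, has law $P$ and the others have law $Q$. If some $P'$ satisfies $\TV(P,P')\le1/10$ and $D(P'\|Q)\le\epsilon_0\log(5M)$, then $\TV(\bar P,Q^{\otimes M})<1/2$.
\end{lem}

\begin{proof}
Define $\bar P'$ from $P'$ in the same way. It suffices to show that $\TV(\bar P',Q^{\otimes M})\le1/3$. The likelihood ratio of $\bar P'$ is an average of $M$ independent copies of $f=dP'/dQ$. Split $f$ at the level $\sqrt M$. Under $Q^{\otimes M}$, the average of the lower parts has variance at most $M^{-1/2}$. Since $\E_{P'}(\log f)_+\le D(P'\|Q)+1$, for $M\ge2$ we get
\[
\TV(\bar P',Q^{\otimes M})\le M^{-1/4}+P'(f>\sqrt M)\le M^{-1/4}+\frac{2D(P'\|Q)+2}{\log M}.
\]
This is enough when $\epsilon_0$ is small and $M$ exceeds an absolute constant. For the remaining $M$, use $\TV(\bar P',Q^{\otimes M})\le\TV(P',Q)$ and Pinsker's inequality.
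\end{proof}

Fix a smooth function $\beta$ with compact support in $(0,1)$, $\int\beta=0$ and $\int\beta^2=1$. For a given $K$, put $\beta_k(x)=\beta(Kx-k+1)$, $1\le k\le K$. Below, $c_0>0$ is a sufficiently small constant.

\subsection{The term $\rho_1$}

This is the classical construction \cite{ingster}. Let $K=\lceil(N/\sqrt u)^{1/(2s+1)}\rceil$ and $\delta=c_0K^{-s}$. Let $Z$ be independent of $(X,Y)$, and let $(X,Y)$ have density $1+F_\epsilon$, where
\begin{equation}\label{eq:bumps}
F_\epsilon(x,y)=\delta\sum_{k,l}\epsilon_{kl}\beta_k(x)\beta_l(y)
\end{equation}
and the $\epsilon_{kl}$ are independent uniform signs. By $(\mathcal F.2)$ and $(\mathcal F.3)$, this edge satisfies $(\mathcal A.1)$--$(\mathcal A.3)$ and has MI at least $\delta^2/3\ge c\rho_1$. Let $P$ be the mixture law of $N$ observations of the block, and let $Q$ be the uniform law. With $\epsilon'$ an independent copy of $\epsilon$,
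\begin{equation}\label{eq:ingster}
D(P\|Q)\le\log\E\bigl(1+\langle F_\epsilon,F_{\epsilon'}\rangle\bigr)^N\le\frac{N^2\delta^4}{2K^2}\le c_0^4u.
\end{equation}
Let $T_0$ be a star centered at a $Z$ vertex. Under $Q^{\otimes M}$, a $t$-honest set contains $T_0$ with probability at least $3/4$. By Lemma~\ref{lem:hide}, it does so under $\bar P$ with probability greater than $1/4\ge\alpha$. Since $T_0$ omits every edge $XY$, we have $r^*\ge c\rho_1$. This settles the case $t\ge1/4$.

\subsection{Imitating an edge}

Let $t<1/4$. Take integers $K$, $R$ and $m\ge\max\{64N,K\}$, and put $\delta=c_0m^{-t}$. For a pair $\omega=(\Phi,\Psi)$ of $K\times R$ sign matrices, define
\[
f_a=\sum_k\Phi_{ka}\beta_k,\qquad g_a=\sum_k\Psi_{ka}\beta_k,\qquad
\Delta_\omega(x,y)=\frac{\delta^2}R\sum_{a=1}^Rf_a(x)g_a(y).
\]
The functions $f_a$ and $g_a$ have integral zero and unit $L_2$ norm. In the \emph{direct model}, $(X,Y)$ has density $1+\Delta_\omega$ and $Z$ is independent of $(X,Y)$.

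For $0\le j\le m$, let $\eta_j(z)=\cos(\pi(mz-j)/2)$ if $|mz-j|\le1$, and $\eta_j(z)=0$ otherwise. Then $\sum_j\eta_j^2=1$ on $[0,1]$, and at most two terms are nonzero at any point. Draw $(\epsilon_j,a_j)$ independently and uniformly from $\{\pm1\}\times\{1,\dots,R\}$. In the \emph{indirect model}, $X$ and $Y$ are independent given $Z$, with
\[
p(x|z)=1+\delta\sum_j\epsilon_j\eta_j(z)f_{a_j}(x),\qquad
p(y|z)=1+\delta\sum_j\epsilon_j\eta_j(z)g_{a_j}(y).
\]
In both models, each edge density is within $C\delta$ of $1$ and has Lipschitz constant at most $C\delta m$. So $(\mathcal A.1)$ and $(\mathcal A.2)$ hold, and $1+\Delta_\omega\ge1/2$. Averaging over the $(\epsilon_j,a_j)$ gives
\begin{equation}\label{eq:match}
\E[p(x|z)p(y|z)]=1+\Delta_\omega(x,y)\quad\text{for every }z.
\end{equation}

Draw $\omega$ from a prior $\varpi$. Let $\sP_0$ and $\sP_1$ be the resulting mixture laws of $N$ observations from the indirect and direct models. Under both, $Z_1,\dots,Z_N$ are i.i.d.\ uniform and independent of the parameters.

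Link two observations if their $Z$ values differ by less than $2/m$, and call the connected components \emph{clusters}. The expected number of clusters of size $k$ is at most $N^k(2/m)^{k-1}$. Since $m\ge64N$, this gives $\E\sum_{|S|\ge2}16^{|S|}\le1024N^2/m$, where $S$ ranges over clusters. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:good}
\sum_{|S|\ge2}16^{|S|}\le C_1N^2/m\qquad\text{and}\qquad\sum_S8^{|S|}\le C_1N,
\end{equation}
where $C_1=10240$. Fix $Z_1,\dots,Z_N$ satisfying (\ref{eq:good}), and let $\cK$ be the divergence $D(\sP_0\|\sP_1)$ conditional on these values. It is finite because the densities are bounded above and below.

Distinct clusters involve disjoint sets of indices $j$. Given $\omega$, the clusters are therefore independent in both models. Let $q_S^{h,\omega}$ be the density of the $(X,Y)$ values in cluster $S$ under $\sP_h$, given $\omega$, for $h=0,1$. By (\ref{eq:match}), $q_S^{0,\omega}=q_S^{1,\omega}$ when $|S|=1$. Define the overlap
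\[
O(\omega,\omega')=\frac{\|\Phi^\top\Phi'\|_F^2+\|\Psi^\top\Psi'\|_F^2}K,
\qquad\zeta=\frac{\delta^4}{R^2K}\,O(\omega,\omega'),
\]
where $\|\cdot\|_F$ is the Frobenius norm.

\begin{lem}\label{lem:kernel}
For $h=0,1$ and every cluster $S$, $\ \langle q_S^{h,\omega},q_S^{h,\omega'}\rangle\le1+8^{|S|}\zeta$.
\end{lem}

\begin{proof}
Let $k=|S|$. Since $\langle f_a,f'_{a'}\rangle=(\Phi^\top\Phi')_{aa'}/K$, we have
\[
\zeta=\delta^4R^{-2}\sum_{a,a'}\bigl(\langle f_a,f'_{a'}\rangle^2+\langle g_a,g'_{a'}\rangle^2\bigr).
\]
For $h=1$ the inner product is $(1+\langle\Delta_\omega,\Delta_{\omega'}\rangle)^k$, and $|\langle\Delta_\omega,\Delta_{\omega'}\rangle|\le\zeta/2\le1$. It is therefore at most $1+k2^k\zeta$.

For $h=0$ the inner product is $\E\prod_{i\in S}(1+\xi_i)(1+\tilde\xi_i)$, where
\[
\xi_i=\delta^2\sum_{j,j'}\epsilon_j\epsilon'_{j'}\eta_j(Z_i)\eta_{j'}(Z_i)\langle f_{a_j},f'_{a'_{j'}}\rangle,
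\]
the variable $\tilde\xi_i$ is defined in the same way from $g$, and $(\epsilon',a')$ is an independent copy of $(\epsilon,a)$. These variables have mean zero, are bounded by $2\delta^2$, and satisfy $\E\xi_i^2+\E\tilde\xi_i^2=\zeta$. Let $v=\sum_{i\in S}(|\xi_i|+|\tilde\xi_i|)$. Then $e^v\le2^k$ and $\E v^2\le2k^2\zeta$. The terms of degree two or more in the product sum to at most $v^2e^v/2$. So the expectation is at most $1+k^22^k\zeta\le1+8^k\zeta$.
\end{proof}

Order the clusters with the singletons first. Let $\varpi_S^h$ be the posterior of $\omega$ under $\sP_h$ given the clusters before $S$, and put
\[
\bar q_S^h=\int q_S^{h,\omega}\,d\varpi_S^h(\omega),\qquad
\bar O_S^h=\iint O(\omega,\omega')\,d\varpi_S^h(\omega)\,d\varpi_S^h(\omega').
\]
By the chain rule, $\cK=\sum_S\E_0D(\bar q_S^0\|\bar q_S^1)$, where $\E_h$ is expectation under $\sP_h$ given the $Z$ values. The singletons contribute zero. For the other clusters we use $\bar q_S^1\ge2^{-|S|}$ to get
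\[
D(\bar q_S^0\|\bar q_S^1)\le2^{|S|}\|\bar q_S^0-\bar q_S^1\|_2^2\le2^{|S|+1}\sum_{h=0,1}\bigl(\|\bar q_S^h\|_2^2-1\bigr).
\]
Lemma~\ref{lem:kernel} then yields
\begin{equation}\label{eq:chain}
\cK\le\frac{2\delta^4}{R^2K}\sum_{|S|\ge2}16^{|S|}\,\E_0\bigl[\bar O_S^0+\bar O_S^1\bigr].
\end{equation}

It now suffices to choose the parameters and the prior so that
\begin{enumerate}
\item[(a)] $\cK\le\epsilon_0u$ whenever (\ref{eq:good}) holds;
\item[(b)] for every $\omega$ in the support of $\varpi$, the density $1+\Delta_\omega$ satisfies $(\mathcal A.3)$ and has MI at least $r$.
\end{enumerate}
Indeed, apply Lemma~\ref{lem:hide} with $P=\sP_0$ and $Q=\sP_1$, taking $P'$ equal to $\sP_0$ on the event (\ref{eq:good}) and to $\sP_1$ off it. Under $\bar P$ one block is indirect. So with probability at least $3/4$, a $t$-honest set contains a tree that omits one of the $M$ edges $XY$. The same event then has probability greater than $\alpha$ under $Q^{\otimes M}$, where all blocks are direct. By (b), $r^*\ge r$.

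\subsection{The term $\rho_3$}\label{app:rho3}

Take $K=R=1$, let $\varpi$ be the point mass at $\Phi=\Psi=1$, and let $m=\lceil(N^2/u)^{1/(4t+1)}\rceil$. Since $t<1/4$, we have $m\ge64N$ for small $\gamma$ and large $N$. Now $O=2$, so (\ref{eq:good}) and (\ref{eq:chain}) give
\[
\cK\le8C_1N^2\delta^4/m\le8C_1c_0^4u.
\]
The direct density is $1+\delta^2\beta(x)\beta(y)$. It satisfies $(\mathcal A.3)$ and has MI at least $\delta^4/3\ge c\rho_3$. Hence $r^*\ge c\rho_3$.

\subsection{The term $\rho_2$}

We may assume that $\rho_2\ge\max\{\rho_1,\rho_3\}$. By (\ref{eq:ident}) and (\ref{eq:equiv}), we then have $m_*\ge N$, $1\le R_*\le K_*^\theta$ and $K_*\le N$. Take $K=\lceil K_*\rceil$, $R=\lceil R_*\rceil$ and $m=\lceil64m_*\rceil$. Since $\theta<1/2$ and $K_*\to\infty$, we have $16R^2\le K$ for large $N$. Also, by (\ref{eq:ident}),
\begin{equation}\label{eq:par}
\frac{N\delta^4}{R^2K}\le c_0^4,\qquad\frac{N^2\delta^4}{mK}\le c_0^4u,\qquad\frac{\delta^4}R\asymp c_0^4\rho_2.
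\end{equation}

Let $\varpi$ be the uniform law on pairs of sign matrices, conditioned on the event that all eigenvalues of $\Phi^\top\Phi/K$ and $\Psi^\top\Psi/K$ lie in $[1/2,3/2]$. Before conditioning, $\E\|\Phi^\top\Phi/K-I\|_F^2\le R^2/K\le1/16$, so this event has probability at least $1/2$. On it,
\[
\|\Delta_\omega\|_2^2=\frac{\delta^4}{R^2K^2}\operatorname{tr}(\Phi^\top\Phi\,\Psi^\top\Psi)\in\Bigl[\frac{\delta^4}{4R},\frac{9\delta^4}{4R}\Bigr].
\]
The bumps $\beta_k(x)\beta_l(y)$ have disjoint supports. Hence $(\mathcal F.2)$ bounds the Besov seminorm of $\Delta_\omega$ by $CK^s\|\Delta_\omega\|_2\le Cc_0^2$. Together with $(\mathcal F.3)$, this gives (b) with $r=c\rho_2$.

To prove (a), we first bound the overlap under the prior. Fix $\omega'$ in the support of $\varpi$. Let $v$ be a uniform sign vector in $\mathbb R^K$ and $\mathbf g$ a standard Gaussian vector in $\mathbb R^R$. Then
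\[
\E e^{\|\Phi'^\top v\|^2/(6K)}=\E e^{v^\top\Phi'\mathbf g/\sqrt{3K}}\le\E e^{\|\Phi'\mathbf g\|^2/(6K)}
=\det\Bigl(I-\frac{\Phi'^\top\Phi'}{3K}\Bigr)^{-1/2}\le e^{R/3}.
\]
The last step uses that the eigenvalues of $\Phi'^\top\Phi'/K$ are at most $3/2$ and sum to $R$. The same bound holds for $\Psi'$. The $2R$ columns of $\omega$ are independent before conditioning, and conditioning costs a factor of at most $2$. Therefore
\begin{equation}\label{eq:prior}
\iint e^{O/6}\,d\varpi\,d\varpi\le2e^{2R^2/3}\le e^{2R^2}.
\end{equation}

Next we pass to the posterior. Let $F_h$ be the density, under $\sP_h$, of the $(X,Y)$ values in the clusters before $S$. Jensen's inequality, Bayes' formula and Lemma~\ref{lem:kernel} give
\begin{align*}
\int F_h^2\,e^{\bar O_S^h/12}
&\le\int F_h^2\iint e^{O/12}\,d\varpi_S^h\,d\varpi_S^h
=\iint e^{O/12}\prod_{S'\text{ before }S}\langle q_{S'}^{h,\omega},q_{S'}^{h,\omega'}\rangle\,d\varpi\,d\varpi\\
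&\le\iint e^{O/12+C_1N\zeta}\,d\varpi\,d\varpi\le e^{2R^2}.
\end{align*}
The last step uses (\ref{eq:prior}) and $C_1N\zeta\le C_1c_0^4O\le O/12$, which follows from (\ref{eq:par}). The unit cube has measure one, so the Cauchy-Schwarz inequality gives
\[
\E_he^{\bar O_S^h/24}=\int F_h\,e^{\bar O_S^h/24}\le e^{R^2}.
\]
By the Donsker-Varadhan inequality and data processing, for both values of $h$,
\[
\E_0\bar O_S^h\le24\bigl(R^2+D(F_0\|F_h)\bigr)\le24(R^2+\cK).
\]
Substituting in (\ref{eq:chain}), and using (\ref{eq:good}), (\ref{eq:par}) and $m\ge N$, we obtain
\[
\cK\le96C_1\frac{N^2\delta^4}{mK}\Bigl(1+\frac{\cK}{R^2}\Bigr)\le96C_1c_0^4(u+\cK).
\]
For small $c_0$ this implies (a). Hence $r^*\ge c\rho_2$, and Theorem~\ref{thm:minimax} is proved. \qed

\medskip
Suppose that $(\mathcal A.3)$ is replaced by $p_e\in\Sigma(s,L)$. The constructions for $\rho_1$ and $\rho_3$ need no change. For $\rho_2$, condition also on all entries of $\Phi\Psi^\top$ being at most $3\sqrt{R\log K}$ in absolute value. By Hoeffding's inequality, the conditioning event still has probability at least $1/3$, so the bound $e^{2R^2}$ in (\ref{eq:prior}) remains true. Dividing $\delta$ by $(\log N)^{1/4}$ then gives $1+\Delta_\omega\in\Sigma(s,L)$ by $(\mathcal F.2)$, and $r^*\ge c\rho_2/\log N$.

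\subsection{Proof of Theorem~\ref{thm:cl}}

We use one block, with all other variables independent and uniform. Let $K=\lceil N^{1/(2t+1)}\rceil$ and $\delta=c_0K^{-t}$. With $F$ as in (\ref{eq:bumps}) and independent sign arrays $\epsilon^1,\epsilon^2$, put
\[
q=1+\tfrac\delta2\beta(x)\beta(y),\qquad p_\epsilon=q+F_{\epsilon^1}(x,z)+F_{\epsilon^2}(y,z).
\]
The density $q$ is a Markov tree satisfying $(\mathcal A.1)$--$(\mathcal A.3)$, and its edge $XY$ has MI at least $\delta^2/12$. All bivariate marginals of $p_\epsilon$ satisfy $(\mathcal A.1)$ and $(\mathcal A.2)$. Under $p_\epsilon$, the pair $XY$ has MI at most $\delta^2/4$, while $XZ$ and $YZ$ have MI at least $\delta^2/3$. So no maximum spanning tree of $p_\epsilon$ contains $XY$.

The $2K^2$ bumps in $p_\epsilon-q$ are orthogonal with squared norm $\delta^2/K^2$, and $q\ge1/2$. Hence $\int p_\epsilon p_{\epsilon'}/q=1+\epsilon^\top V\epsilon'$ for a matrix $V$ with $\|V\|_{\op}\le2\delta^2/K^2$. It follows that
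\[
D\bigl(\E p_\epsilon^{\otimes N}\,\big\|\,q^{\otimes N}\bigr)\le\log\E e^{N\epsilon^\top V\epsilon'}\le\log\E e^{N^2\|V\epsilon'\|^2/2}\le\frac{4N^2\delta^4}{K^2}\le4c_0^4.
\]
By Pinsker's inequality, under $q$ the set $\cC$ contains a tree that omits $XY$ with probability greater than $\alpha$. Its resolution is therefore at least $\delta^2/12\ge cN^{-2t/(2t+1)}$. \qed

\section{Proof of Goodness-of-Fit Results}

We prove Theorem~\ref{thm:fit}. Let $1/4\le t\le1$, and put $n=\lfloor N/5\rfloor$, $B=2db^{2d}(1+H)$ and $u=\log(10d^22^d|\cG|/\alpha)$. Take two independent samples of Poisson($n$) size, and reject nothing if either size exceeds $2n$.

Consider distinct vertices $i,k$ and a nonempty set $V$ of other vertices. Put $X=X^{(i)}$, $Y=(X^{(j)})_{j\in V}$ and $Z=X^{(k)}$. For each $(K,\ell)$ in the ensemble, let $\{\psi_a\}$ be the tensor product basis generated by $\phi$ on $[0,1]^{|V|+2}$. Compute $\hat A=\sum_a\tilde S_n(\psi_a)\psi_a$ from the first sample. Reject $(i,k,V)$ if $S_n(\hat A)>\Lambda_n(\hat A)$ on the second sample for some $(K,\ell)$. The confidence set consists of the trees in which $k$ does not separate $i$ from $V$ for any rejected $(i,k,V)$.

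If $p\in\cP_T(t)$, the density of all the other variables given $Z$ is a product of $d-1$ edge conditionals. This density and its marginals are bounded by $B$ and are $t$-H\"older in $z$ with constant $B$. Lemma~\ref{lem:stat} and a union bound give coverage, exactly as in Theorem~\ref{thm:cover}.

Now let $p\in\mathcal F(s)$. The first part of Lemma~\ref{lem:stat} applies, since $p(x,y|z)\le b^2$. Put
\[
\Delta(x,y,z)=p(z)p(x,y,z)-p(x,z)p(y,z).
\]
Then $\Delta\in\Sigma(s,C)$, and the $\chi^2$ bound gives $I(X;Y|Z)\le b^3\|\Delta\|_2^2$. By (\ref{eq:mu}), $\mu_n(A)=\langle A,\Gamma\rangle$ with
\[
\Gamma(x,y,z)=n\int_{J(z)}\bigl[p(x,y,z)p(z')+p(x,y,z')p(z)-p(x,z)p(y,z')-p(x,z')p(y,z)\bigr]dz',
\]
where $J(z)$ is the interval containing $z$. Thus $\|\Gamma-2\Delta\|_\infty\le Cn^{-\min\{s,1\}}$.

Take $\ell=\lfloor s\rfloor+1$ and $K\asymp(N/\sqrt u)^{2/(4s+d)}$, and let $\sigma=\|\Pi\Gamma\|_2$. We have $\E\hat A=\Pi\Gamma$ and $\langle\hat A,\Gamma\rangle=\tilde S_n(\Pi\Gamma)$. By the variance bound in Lemma~\ref{lem:stat} and Chebyshev's inequality, with probability at least $1-\alpha/2$ all of the boundedly many triples $(i,k,V)$ satisfy
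\[
\langle\hat A,\Gamma\rangle\ge\sigma^2-C\sigma/\sqrt n,\qquad\|\hat A\|_2\le\sigma+C\sqrt{K^d/n}.
\]
For large $N$, with probability at least $1-\alpha/2$, neither cap is exceeded and (\ref{eq:dev}) holds for all the triples. Since $t\ge1/4$, we have $\Lambda_n(\hat A)\le C\|\hat A\|_2\sqrt{u/n}$. On these events, a triple that is not rejected has $\langle\hat A,\Gamma\rangle\le2\Lambda_n(\hat A)$, and so $\sigma^2\le C(u+\sqrt{uK^d})/n$. By $(\mathcal F.1)$,
\[
I(X;Y|Z)\le C\bigl(\sigma^2+K^{-2s}+n^{-2\min\{s,1\}}\bigr)\le C(\sqrt u/N)^{4s/(4s+d)}.
\]

Let $T$ belong to the confidence set. Order its vertices so that each $i$ after the first has exactly one earlier neighbor $k(i)$, and let $V(i)$ be the set of the other earlier vertices. By the chain rule, $D(p\|p_T)$ is the sum of the conditional MI of the triples $(i,k(i),V(i))$ with $V(i)$ nonempty. None of these was rejected, because $k(i)$ separates $i$ from $V(i)$ in $T$. As $u\asymp\log\log N$, the upper bound follows.

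For the first lower bound, let $K=\lceil N^{2/(4s+d)}\rceil$ and $\delta=c_0K^{-s}$. Perturb the uniform density by $\delta\sum_{k_1,\dots,k_d}\epsilon_{k_1\dots k_d}\prod_i\beta_{k_i}(x_i)$, with independent uniform signs. The resulting density $p$ lies in $\mathcal F(s)$. Its bivariate marginals are uniform because $d\ge3$, so $D(p\|p_T)\ge\delta^2/3$ for every $T$. As in (\ref{eq:ingster}), the mixture has divergence at most $N^2\delta^4/(2K^d)\le c_0^4$ from the uniform law. Under the uniform law, a $t$-honest set is nonempty with probability at least $3/4$. It is therefore nonempty with probability greater than $\alpha$ under the mixture, and so it does not detect misfit $\delta^2/3$.

For the second lower bound, let $p$ be the density of Appendix~\ref{app:rho3} in which all blocks are direct. It lies in $\mathcal F(s)$ for large $N$. With probability greater than $\alpha$, a $t$-honest set contains a tree $T'$ that omits one of the edges $XY$. Only these pairs have positive MI, so (\ref{eq:cl}) gives $D(p\|p_{T'})\ge cN^{-8t/(4t+1)}$. \qed

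\end{document}
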